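# Which Classes of Languages Can Be Learned with an Upper Bound on Grammar Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

An upper bound on program size lets one machine identify every recursive function. For languages presented by text, such a bound suffices only for some classes. We characterize these classes as the countable unions of locally closed pieces within which overgeneralization is refuted by positive data, or equivalently, of locally closed metrizable pieces. The characterization is proved for automatic classes, where it is decidable, and for all analytic classes relative to every sufficiently large oracle. Its effective form holds for arbitrary classes if the machine uses the grammars below the bound only by running them.

More generally, a combinatorial rank determines, up to a cubic, how many final grammars a vacillating machine needs. On automatic classes, and on analytic classes relative to large oracles, the bound is worthless if the final grammar must not depend on it, or if it only bounds a grammar for a finite variant of the language.

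## 1 Introduction

A child who hears only correct sentences is never told that a conjectured grammar generates too much. The child may find out anyway, since hearing *went* rules out *goed*. A learner who knows a bound on the size of the correct grammar has finitely many candidates, and may hope to remove the harmful ones by conflicts of this kind. We show that this method, preceded by ordinary identification in the limit, accounts for all that the bound can do on a wide range of classes.

Section 1.1 states the problem, Section 1.2 describes our condition, and Section 1.3 summarizes the results. Section 1.4 discusses earlier work.

### 1.1 Language Identification with an Upper Bound

In Gold's model **TxtEx** [Gol67], a machine reads a text for a language and must converge to a grammar for it. In the model **TxtBex** of Jain and Sharma [JS93], it also receives an upper bound on the least such grammar. In **TxtResBex**, the final grammar must be the same for all bounds. Jain and Sharma proved that $\mathbf{TxtEx}\subset\mathbf{TxtResBex}\subset\mathbf{TxtBex}$, and that the class of all r.e. languages is not in **TxtBex**. Their separations mostly use classes defined by self-reference or by the sizes of minimal grammars. They do not tell us whether a given class is learnable. For **TxtEx** that question is answered by Angluin's tell-tale condition [Ang80], and we seek its counterpart.

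The setting needs some care. A noncomputable learner with a bound can identify every r.e. language, and classes defined from the programming system can exploit its accidents. We work in three settings.

- *Automatic classes*, which are described by finite automata and may be uncountable. Here we use the original criteria, applied to the r.e. members of the class.
- *Analytic classes*, which include all Borel classes. Here machines and grammars are relativized to a sufficiently large oracle.
- *Arbitrary classes* of r.e. languages, learned by machines that can run the candidate grammars but cannot inspect them.

### 1.2 Preemption

**Definition 1** A class $\mathcal P$ is *preemptive* iff for every $L\in\mathcal P$ and $n\in L$ there is a finite $D\subseteq L$ with the following property. Every $L'\in\mathcal P$ with $n\notin L'$ has a finite subset $E$ such that no member of $\mathcal P$ includes $D\cup E$.

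Intuitively, it is safe to accept $n$ once a candidate grammar has generated $D$. If $n$ is wrong, the text will contradict that candidate. The graphs of total functions form a preemptive class, with $D=\{n\}$.

A *piece* of a class consists of those members that include a given finite set and include none of a given family of finite sets. Membership in a piece can be settled in the limit from a text.

### 1.3 The Characterization

In the first two settings, and in effective form in the third, we prove

$$\mathcal C\text{ is }\mathbf{TxtBex}\text{-identifiable}\iff\mathcal C\text{ is a countable union of preemptive pieces.}\tag{1}$$

For automatic classes this condition is decidable. It is stronger than Angluin's condition, and it can fail even if every two languages in the class contradict each other.

Result 1 is the first level of a hierarchy. We assign to each class a rank $w\in\{1,2,\dots,\infty\}$. In the first two settings, the least number $b$ of final grammars between which a successful machine may have to vacillate satisfies

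$$w\le b\le w^2(w+1)/2.\tag{2}$$

In particular, bounded vacillation suffices iff the rank is finite. Result 2 holds, with an adjusted rank, when the bound refers to a grammar with at most $c$ errors, for any fixed $c$.

Let $\mathbf{TxtBex}^{0,*}$ be the criterion in which the bound refers to a grammar with any finite number of errors. In the first two settings,

$$\mathbf{TxtResBex}=\mathbf{TxtBex}^{0,*}=\mathbf{TxtEx}.\tag{3}$$

So the first of the two proper inclusions in Section 1.1 disappears on these classes, while the second remains.

### 1.4 Related Research

Freivalds and Wiehagen [FW79] identified all recursive functions from a bound by amalgamating the programs not contradicted by the data. Our machine for Result 1 generalizes theirs. The language criteria are from [JS93], and their vacillatory forms build on Case [Cas88]. Jain and Sharma [JS94] related the restricted criterion to standardizing operations. Hoyrup and Rojas [HR17] showed that for several tasks a size bound is as informative as a program, and that two candidate grammars do not suffice to learn an arbitrary r.e. set. We know of no earlier structural characterization of **TxtBex**.

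Topological readings of Angluin's condition appear in [dBY10, KW25]. Charikar, Pabbaraju and Tewari [CPT25] characterize list identification of countable classes, without size bounds and without requiring the lists to converge. Uncountable automatic classes were studied in [JLSS11], for learners that test a given infinite index. Preemption resembles the uniqueness principle of Wexler and Culicover [WC80]. Spaces assembled from regular subspaces were studied by Banakh and Bokalo [BB19], and our Example 2 iterates the Gutik hedgehog discussed there.

Several techniques are borrowed. Lemma 1 is a non-additive analogue of Solovay's theorem on sets enumerated with positive probability [Sol77]; see [SZV23] for an improvement of that theorem. Its exchange of registers comes from on-line chain partitioning [Fel97, AG07]. Theorem 2 uses locking sequences [BB75]. The pruning in Lemma 2 is a standard method for covering analytic sets, as in [Sol94], and Theorem 5 uses Feferman–Vaught composition [FV59].

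## 2 Preliminaries

### 2.1 Notation

$N$ is the set of natural numbers and $N^+=N-\{0\}$. A *language* is any subset of $N$. Words and tuples are coded as numbers. $\|X\|$ is the cardinality of $X$. For $c\in N$, $X=^cY$ means $\|X\triangle Y\|\le c$, and $X=^*Y$ means that $X\triangle Y$ is finite. $W_i$ is the language generated by grammar $i$ in an acceptable system, and $\mathrm{mingram}^c(L)=\min\{i\mid W_i=^cL\}$.

The *content* of a sequence over $N\cup\{\#\}$ is the set of numbers in it. A *text* for $L$ is an infinite sequence with content $L$. We let $\sigma,\tau,\eta$ range over finite sequences.

The letters $B,D,E,F,G,H,K$ always denote *finite* subsets of $N$. $\mathcal H$ denotes a finite family of finite sets, and $\mathcal K$ any family of finite sets. A set *avoids* a family iff it includes no member of that family. A set is *consistent in* a class $\mathcal P$ iff each of its finite subsets is included in some member of $\mathcal P$.

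Classes carry the topology with basic open sets $\{L\mid D\subseteq L\}$. A *tell-tale* for $L$ in $\mathcal C$ is a $B\subseteq L$ such that no $L'\in\mathcal C$ satisfies $B\subseteq L'\subsetneq L$.

### 2.2 Identification Criteria

A machine $\mathbf M$ maps a number $x$ and a finite sequence to a grammar. We write $\mathbf M(x,T){\Downarrow}=J$ iff $\mathbf M$ outputs finitely many distinct grammars along the text $T$, and $J$ is the set of those output infinitely often.

**Definition 2** [JS93] Let $b\in N^+$ and $c\in N\cup\{*\}$.

(i) $\mathbf M$ $\mathbf{TxtBfex}^{0,c}_b$-*identifies* $L$ iff for each $x\ge\mathrm{mingram}^c(L)$ there is a set $J$ of at most $b$ grammars for $L$ such that $\mathbf M(x,T){\Downarrow}=J$ for all texts $T$ for $L$.

(ii) $\mathbf M$ $\mathbf{TxtResBfex}^{0,c}_b$-*identifies* $L$ iff, in addition, $J$ is the same for all these $x$.

For $b=1$ these criteria are called $\mathbf{TxtBex}^{0,c}$ and $\mathbf{TxtResBex}^{0,c}$. We omit the superscripts when $c=0$.

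**Definition 3** For a criterion $\mathbf I$ and an oracle $A$, we write $\mathcal C\in\mathbf I(A)$ iff one machine $\mathbf I$-identifies every $A$-r.e. member of $\mathcal C$, where the machine, the grammars and mingram are all relativized to $A$. A statement about $A$ holds *on a cone* iff, for some $Z$, it holds for all $A\ge_TZ$.

The case $A=\emptyset$ is the original criterion. Any two cones intersect, so a statement and its negation cannot both hold on a cone.

### 2.3 Analytic and Automatic Classes

**Definition 4** A *presentation* consists of a tree $U_0$ of finite strings over a countable alphabet, a set of *marked* nodes, and sets $B_s$ $(s\in U_0)$ that increase along extensions. A *branch* of a subtree $U$ is an infinite path through $U$ with infinitely many marked nodes. For a branch $p$, let $L_p=\bigcup_{s\subset p}B_s$. The class presented is $\{L_p\mid p\text{ is a branch of }U_0\}$.

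A class is *analytic* iff its characteristic functions form the projection of the set of paths of a tree over $\{0,1\}\times N$ [Kec95]. Such a class has a presentation: mark all nodes, and let $B_s$ contain the positions at which the first coordinate of $s$ is 1.

A class $\{L_\alpha\mid\alpha\in I\}$ of languages over a finite alphabet is *automatic* iff $I$ and the relation $\{(v\#^\omega,\alpha)\mid v\in L_\alpha\}$ are $\omega$-regular [JLSS11]. We use the following standard facts [Tho90]. Every $\omega$-regular relation has a deterministic Muller automaton. Relations first-order definable from $\omega$-regular ones are effectively $\omega$-regular. Emptiness is decidable, and an ultimately periodic member of a nonempty $\omega$-regular set can be computed.

An automatic class has a presentation over a finite alphabet in which $U_0$, the set of marked nodes and the relation $v\in B_s$ are regular, and all words in $B_s$ are shorter than $s$. To obtain it, fix a deterministic automaton for membership. Annotate position $n$ of $\alpha$ with the set of states from which this automaton accepts $(\#^\omega,\alpha(n)\alpha(n+1)\cdots)$. The correctly annotated indices form an $\omega$-regular set. Let $U_0$ consist of the finite runs of a Büchi automaton for this set, and mark the runs ending in an accepting state. For $|v|<|s|$, put $v$ in $B_s$ iff the state of the membership automaton after $|v|$ steps belongs to the annotation at position $|v|$.

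## 3 Learning by Preemption

### 3.1 Definitions

**Definition 5** A *piece* of $\mathcal C$ is a class $\mathcal C[B,\mathcal K]=\{L\in\mathcal C\mid B\subseteq L\text{ and }L\text{ avoids }\mathcal K\}$.

Thus the pieces are the intersections of a basic open set with a closed set.

**Definition 6** Fix a class $\mathcal P$ and $c\in N$. A *state* is a pair $(D,\mathcal H)$. A *move* at this state is a triple $(X,H,F)$ such that

$$X\in\mathcal P,\quad X\text{ avoids }\mathcal H,\quad X\cup D\text{ is consistent in }\mathcal P,\quad H\subseteq X,\quad \|F\|\le c.$$

A *reply* is a set $E\subseteq X-F$, and it leads to the state $(D\cup E,\mathcal H\cup\{H\})$.

Let $\rho(D,\mathcal H)\in N\cup\{\infty\}$ be the supremum of the numbers of successive moves that can be guaranteed against all replies. That is, $\rho\ge0$ always, and $\rho(D,\mathcal H)\ge r+1$ iff there is a move all of whose replies lead to states with $\rho\ge r$.

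The *$c$-depth* of $\mathcal P$ is $\rho(\emptyset,\emptyset)$. The *$*$-depth* of $\mathcal P$ is $\|\mathcal P\|$.

Intuitively, a candidate grammar starts to generate $X-F$, and after it has generated $E$ one of the learner's conjectures commits itself to $H$. The next language contradicts all the commitments, yet conflicts with nothing that the candidates have generated.

**Definition 7** For $c\in N\cup\{*\}$, $\mathrm{rank}^c(\mathcal C)$ is the least $w\in N^+$ such that $\mathcal C$ is a countable union of pieces of $c$-depth at most $w$. It is $\infty$ if there is no such $w$.

Definition 8 gives the effective form of rank.

**Definition 8** Let $w\in N^+$ and $c\in N$.

(i) A *$(w,c)$-gauge* for $\mathcal C[B,\mathcal K]$ is a function $\mu(D,\mathcal H)$ with values in $\{0,\dots,w\}$, nondecreasing in both arguments under inclusion, with the following property. Suppose $L$ is in the piece, $L$ avoids $\mathcal H$, $L\cup D$ avoids $\mathcal K$, $H\subseteq L$ and $\|F\|\le c$. Then $\mu(D\cup E,\mathcal H\cup\{H\})>\mu(D,\mathcal H)$ for some $E\subseteq L-F$.

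(ii) A *$(w,c)$-cover* of $\mathcal C$ is a sequence of pieces $\mathcal C[B_i,\mathcal K_i]$ with union $\mathcal C$, together with $(w,c)$-gauges $\mu_i$. It is *$A$-r.e.* iff $i\mapsto B_i$ is $A$-recursive and the relations $K\in\mathcal K_i$ and $\mu_i(D,\mathcal H)\ge k$ are $A$-r.e., uniformly in $i$.

Definition 9 describes machines that see the candidates only through their enumerations.

**Definition 9** A *simulating machine* reads texts $T,T_0,\dots,T_x$ in parallel and outputs indices of oracle grammars. It *$c$-identifies* $L$ iff the following holds for all $x$ and all recursive texts such that $T$ is a text for $L$ and some $T_i$ has content $=^cL$. The machine converges to an index that enumerates $L$ from the oracles $T_0,\dots,T_x$.

### 3.2 Results

Any $r$ distinct languages can be listed as $X_0,\dots,X_{r-1}$ so that none is included in a later one. We can then choose sets $H_i\subseteq X_i$ included in no later $X_k$. We call such a list of pairs $(X_i,H_i)$ a *ladder*. If its languages belong to $\mathcal P$ and their union is consistent in $\mathcal P$, the moves $(X_i,H_i,\emptyset)$ show that $\mathcal P$ has depth at least $r$.

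**Proposition 1**

*(a) $\rho(D,\mathcal H)$ does not decrease if $\mathcal P$ is enlarged, $D$ is made smaller, or $\mathcal H$ is replaced by a family that is avoided by every set avoiding $\mathcal H$.*

*(b) $\mathcal P$ has $0$-depth at most 1 iff it is preemptive iff it is metrizable.*

*(c) Let $c\in N\cup\{*\}$. If $\mathrm{rank}^c(\mathcal C)<\infty$, every member of $\mathcal C$ has a tell-tale. If $\mathcal C$ is countable and every member has a tell-tale, then $\mathrm{rank}^c(\mathcal C)=1$.*

Proof of Proposition 1: (a) Each change preserves the legality of every sequence of moves.

(b) Depth at most 1 says that for all $X\in\mathcal P$ and $H\subseteq X$ there is $D\subseteq X$ such that every $X'\in\mathcal P$ with $X'\cup D$ consistent includes $H$. By taking unions of the sets $D$, it suffices to require this for singletons $H$, and that is Definition 1. These $X'$ form the closure in $\mathcal P$ of the basic open set given by $D$. So the condition says that $\mathcal P$ is regular. By Urysohn's theorem, a second-countable $T_0$ space is regular iff it is metrizable.

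(c) Let $L$ belong to a piece $\mathcal C[B,\mathcal K]$ of finite depth. All $L'\in\mathcal C$ with $B\subseteq L'\subseteq L$ belong to this piece, and their union is consistent in it. Hence there are finitely many. Adding to $B$ an element of $L-L'$ for each such $L'\ne L$ gives a tell-tale. Conversely, if $B$ is a tell-tale for $L$, then $\{L\}=\mathcal C[B,\{\{n\}\mid n\notin L\}]$ is a piece of depth 1. □

**Proposition 2** *Let $c\in N$. Then $\mathrm{rank}^c(\mathcal C)\le w$ iff $\mathcal C$ has a $(w,c)$-cover.*

Proof of Proposition 2: Let $\mathcal P=\mathcal C[B,\mathcal K]$ have depth at most $w$. Enlarge $\mathcal K$ to the family of all finite sets not consistent in $\mathcal P$. This leaves the piece unchanged. Every move has a reply that lowers $\rho$, so $w-\rho$ is a gauge. Conversely, given a gauge, every move has a reply that raises it, so at most $w$ moves can be guaranteed. □

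**Theorem 1** *Let $c\in N$. If $\mathcal C$ has an $A$-r.e. $(w,c)$-cover, then $\mathcal C\in\mathbf{TxtBfex}^{0,c}_b(A)$ for $b=w^2(w+1)/2$.*

The number $b$ does not depend on the bound, however many candidates the bound admits. We obtain it from the following lemma.

**Lemma 1** *Let $\nu(\mathcal H)\in\{0,\dots,w\}$ be nondecreasing under inclusion, and let the relation $\nu(\mathcal H)\ge k$ be r.e. Call $L$ an* atom *iff $\nu(\mathcal H\cup\{H\})>\nu(\mathcal H)$ whenever $L$ avoids $\mathcal H$ and $H\subseteq L$. From $w$ and an r.e. index for that relation one can compute $w^2(w+1)/2$ grammars that include a grammar for every atom.*

Proof of Lemma 1: We first construct $w$ recursive sequences of finite sets such that every atom is the pointwise limit of one of them.

Order sets lexicographically: $X\prec X'$ iff $X\neq X'$ and $\min(X\triangle X')\in X'$. This order extends proper inclusion. For $H\subseteq[0,k)$ let
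$$\mathcal G_k(H)=\{G\subseteq[0,k)\mid H\prec G\}.$$
For $1\le p\le w$, let $S^p_t$ be the $\prec$-greatest $H$ such that, for some $k\le t$ with $H\subseteq[0,k)$, the inequality $\nu(\mathcal G_k(H)\cup\{H\})\ge p$ is verified within $t$ steps. If there is none, let $S^p_t=\emptyset$.

Let $L$ be an atom and $L_k=L\cap[0,k)$. Then $\mathcal G_k(L_k)=\{G\subseteq[0,k)\mid L\prec G\}$. These families increase with $k$, and $L$ avoids them. Let $p-1$ be the eventual value of $\nu$ on them. For all large $k$ we have $\nu(\mathcal G_k(L_k)\cup\{L_k\})\ge p$. Hence $p\le w$, and for each such $k$ we have $L_k\preceq S^p_t$ for all large $t$.

On the other hand, if $L\prec H\subseteq[0,k)$, then $\mathcal G_k(H)\cup\{H\}\subseteq\mathcal G_k(L_k)$. Hence $S^p_t\preceq L$ for all $t$. Every set between $L_k$ and $L$ agrees with $L$ below $k$, so $S^p_t$ converges pointwise to $L$.

Now fix $p$. We use $w(w+1)/2$ *registers*, each holding a finite set that is initially empty and can only grow. They are divided into groups $R_0,\dots,R_w$, where $R_r$ has $r$ registers. When a set $Q$ of registers is used as a family of sets, we mean the family of their contents; $\|Q\|$ is the number of registers. We maintain the invariant

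(I) if $Q$ is a set of nonempty registers from one group, then $\nu(Q)\ge\|Q\|$.

*Stage $k$*

- Step 1: search for $t,l\ge k$, $r<w$ and $v\in R_{r+1}$ such that $H=S^p_t\cap[0,l)$ includes the content of $v$, and $\nu(Q\cup\{H\})>\|Q\|$ for all $Q\subseteq R_r$.
- Step 2: write $H$ into $v$. Simultaneously replace $R_{r+1}$ by $R_r\cup\{v\}$ and $R_r$ by $R_{r+1}-\{v\}$. Go to Stage $k+1$.

*End of Stage $k$*

The conditions in Step 1 ensure that (I) is preserved. Suppose $S^p_t$ converges to an atom $L$. We show that every stage halts. Let $r$ be greatest such that $L$ avoids $R_r$; it exists because $R_0$ is empty. All registers in $R_r$ are then nonempty. By (I) and the definition of an atom, $\nu(Q\cup\{H\})>\|Q\|$ for all $Q\subseteq R_r$ and $H\subseteq L$. In particular $r<w$, so some $v\in R_{r+1}$ holds a subset of $L$. Step 1 succeeds for large $l$ and sufficiently large $t$.

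The sets written at successive stages converge pointwise to $L$. Some register is written infinitely often. Its contents increase and converge to $L$, so their union is $L$. We output, for each $p$ and each register, a grammar for the union of its contents. □

Proof of Theorem 1: We work relative to $A$. Let $L\in\mathcal C$ be r.e. and let $x\ge\mathrm{mingram}^c(L)$. We describe a procedure that asks finitely many questions of the form "does $L$ include a member of this r.e. family of finite sets?"

*Step 1.* Find the first piece $\mathcal C[B,\mathcal K]$ of the cover that contains $L$. Let $\mu$ be its gauge.

*Step 2.* We find a grammar for a set $Y$ such that $L\cup Y$ avoids $\mathcal K$ and $\|L-Y\|\le c$. Start with $Y=\emptyset$ and a queue containing $(0,\emptyset),\dots,(x,\emptyset)$. Remove the pairs $(i,G)$ one at a time.

- If $L\cup Y\cup(W_i-G)$ avoids $\mathcal K$, *accept* the pair and add $W_i-G$ to $Y$.
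- Otherwise find the $K\in\mathcal K$ of least canonical index included in that union. If $\|G\|<c$, append $(i,G\cup\{n\})$ to the queue for each $n\in K-G$.

This process halts, and $L\cup Y$ avoids $\mathcal K$ throughout. Take $i\le x$ with $W_i=^cL$. Suppose a pair $(i,G)$ with $G\subseteq W_i-L$ is not accepted. Then $K\not\subseteq L\cup Y$, so $K$ contains some $n\in(W_i-G)-L$. Hence $\|G\|<c$, and $(i,G\cup\{n\})$ is a queued pair of the same kind. So some pair of this kind is accepted, and $Y\supseteq W_i\cap L$.

*Step 3.* Let $\nu(\mathcal H)=\max\{\mu(D,\mathcal H)\mid D\subseteq Y\}$, and compute the list of Lemma 1.

The language $L$ is an atom of $\nu$. Indeed, suppose $L$ avoids $\mathcal H$ and $H\subseteq L$. Choose $D\subseteq Y$ attaining $\nu(\mathcal H)$, and apply Definition 8 with $F=L-Y$. The resulting $E$ is included in $Y$, so $\nu(\mathcal H\cup\{H\})>\nu(\mathcal H)$. Thus the list contains a grammar for $L$.

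Each question can be answered in the limit from a text for $L$. At time $t$ the machine runs the procedure for $t$ steps with its current answers. Its lists converge to a list that depends only on $x$ and $L$.

For each $j$ in the current list, the machine computes the greatest $n\le t$ below which the data agree with the first $t$ steps of the enumeration of $W_j$. Whenever this number sets a new record for $j$, it appends $j$ to an output queue. At each time it removes and outputs the head of that queue, or repeats its last conjecture if the queue is empty. Exactly the correct members of the final list are output infinitely often. □

For machines that only run the candidates, the method of Theorem 1 is the only one.

**Theorem 2** *Let $\mathcal L$ be any class of r.e. languages and let $c\in N$. Some simulating machine $c$-identifies all members of $\mathcal L$ iff $\mathcal L$ has an r.e. $(1,c)$-cover.*

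Proof of Theorem 2: Given a cover, carry out Steps 1–3 above with the content of $T_i$ in place of $W_i$. The list has one member, which the machine outputs.

Conversely, let $\mathbf M$ be given, and take $x=1$. A *position* is a triple $\pi=(\sigma,\tau_0,\tau_1)$ of sequences of equal length. Its content is the union of their contents. Let $B_\pi$ be this content and let $j=\mathbf M(\pi)$. Let $\mathcal K_\pi$ consist of the contents of those extensions of $\pi$ on which $\mathbf M$ does not output $j$.

Put $\mu_\pi(D,\mathcal H)=1$ if, for some $\eta$ with content included in $D$, index $j$ enumerates all elements of some member of $\mathcal H$ from the oracles $\tau_0\eta$ and $\tau_1\#^{|\eta|}$, without reading past their ends. Otherwise put $\mu_\pi(D,\mathcal H)=0$. These data are monotone and r.e. as required.

Every $L\in\mathcal L$ lies in some piece $\mathcal L[B_\pi,\mathcal K_\pi]$. Otherwise each position with content in $L$ has an extension with content in $L$ on which $\mathbf M$ changes its mind, and we can find one by search. Alternate such extensions with appending the next item of a recursive text for $L$ to all three sequences. This yields three recursive texts for $L$ on which $\mathbf M$ diverges.

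Finally, let $L,D,\mathcal H,H,F$ be as in Definition 8 for the piece of $\pi$. Suppose $\mu_\pi(D,\mathcal H)=1$, as witnessed by $\eta$. Let $T_0=\tau_0\eta\#^\omega$, and extend $\sigma$ and $\tau_1\#^{|\eta|}$ to recursive texts $T$ and $T_1$ for $L$. Since $L\cup D$ avoids $\mathcal K_\pi$, $\mathbf M$ converges to $j$. But $j$ enumerates a superset of a member of $\mathcal H$, and so is wrong. Hence $\mu_\pi(D,\mathcal H)=0$.

Now let $T\supset\sigma$ be a recursive text for $L$, let $T_1=\tau_1\#^\omega$, and let $T_0$ be $\tau_0$ followed by a recursive text for $L-F$. Again $\mathbf M$ converges to $j$, which must now enumerate $L\supseteq H$. Hence $\mu_\pi(E,\{H\})=1$ for some $E\subseteq L-F$. So $\mu_\pi$ is a gauge. □

## 4 The Characterization for Unrestricted Machines

### 4.1 Definition

Definition 10 describes the obstruction to learning.

**Definition 10** Let $b\in N^+$ and $c\in N\cup\{*\}$. A *$(b,c)$-nest* in $\mathcal C$ is a nonempty countable set of nodes $s$, each equipped with

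- a set $B_s$;
- a class $\mathcal P_s\subseteq\mathcal C$ of $c$-depth greater than $b$, all of whose members include $B_s$;
- for each $G$ consistent in $\mathcal P_s$, a node $s'=\mathrm{next}(s,G)$ with $B_s\cup G\subseteq B_{s'}$.

We require that $\bigcup_tB_{s_t}\in\mathcal C$ for every infinite sequence with $s_{t+1}=\mathrm{next}(s_t,G_t)$.

The nest is *$A$-recursive* iff $A$ computes $B_s$, next, and a witness to the depth of $\mathcal P_s$, uniformly in $s$. For $c\in N$ the witness is a strategy that guarantees $b+1$ moves. For $c=*$ it is a ladder of $b+1$ members of $\mathcal P_s$. Languages are given by grammars relative to $A$.

A nest and its witnesses involve only countably many data, so every nest is $A$-recursive on a cone.

### 4.2 Results

**Theorem 3** *Let $\mathcal C$ be analytic, $c\in N$, $b\in N^+$ and $w=\mathrm{rank}^c(\mathcal C)$.*

*(a) If $b\ge w^2(w+1)/2$, then $\mathcal C\in\mathbf{TxtBfex}^{0,c}_b(A)$ on a cone.*

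*(b) If $b<w$, then $\mathcal C\notin\mathbf{TxtBfex}^{0,c}_b(A)$ on a cone.*

For $b=1$ one of the two parts always applies. With Proposition 1(b), this gives Result 1.

**Corollary 1** *For analytic $\mathcal C$, the following are equivalent.*

1. *$\mathcal C\in\mathbf{TxtBex}(A)$ on a cone.*
2. *Every cone contains an $A$ with $\mathcal C\in\mathbf{TxtBex}(A)$.*
3. *$\mathcal C$ is a countable union of preemptive pieces.*
4. *$\mathcal C$ is a countable union of locally closed metrizable subspaces.*

**Theorem 4** *Let $\mathcal C$ be analytic and $b\in N^+$.*

*(a) If $\mathcal C$ is countable and all its members have tell-tales, then on a cone $\mathcal C\in\mathbf{TxtResBex}^{0,*}(A)$, by a machine that ignores the bound.*

*(b) Otherwise, on a cone, $\mathcal C$ belongs to neither $\mathbf{TxtBfex}^{0,*}_b(A)$ nor $\mathbf{TxtResBfex}^{0,0}_b(A)$.*

This is Result 3. By Proposition 1(c) and Theorem 3(b), even an unrestricted machine gains nothing from the bound on a countable class, relative to large oracles.

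The oracle cannot be omitted for all analytic classes. The countable class $\{N\}\cup\{L\mid\|L\|<\mathrm{mingram}^0(L)\}$ of r.e. languages is in **TxtResBex** [JS93, proof of Theorem 15]. Its rank is infinite, because $N$ has no tell-tale. For automatic classes, however, no oracle is needed.

**Theorem 5** *For automatic $\mathcal C$, Theorems 3 and 4 hold with "for every $A$" in place of "on a cone". Given automata for $\mathcal C$, $b\in N^+$ and $c\in N\cup\{*\}$, it is decidable whether $\mathrm{rank}^c(\mathcal C)\le b$.*

**Corollary 2** *The r.e. members of an automatic class $\mathcal C$ form a class in* **TxtBex** *iff $\mathcal C$ is a countable union of preemptive pieces. This property is decidable.*

The proofs rest on two lemmas.

**Lemma 2** *Let $\mathcal C$ have a presentation, $b\in N^+$ and $c\in N\cup\{*\}$. Then $\mathrm{rank}^c(\mathcal C)>b$ iff there is a $(b,c)$-nest in $\mathcal C$.*

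Proof of Lemma 2: For a subtree $U\subseteq U_0$ and $s\in U$, let $\mathcal K(U,s)$ consist of the finite sets included in no $L_p$ with $p$ a branch of $U$ through $s$. Put
$$\mathcal P(U,s)=\mathcal C[B_s,\mathcal K(U,s)].$$
This piece contains all these $L_p$. Hence a finite set is consistent in it iff that set is included in one of these $L_p$. Call $s$ *small in* $U$ iff $\mathcal P(U,s)$ has $c$-depth at most $b$.

Obtain $U_{\xi+1}$ from $U_\xi$ by removing the nodes small in $U_\xi$, together with their extensions. Take intersections at limit ordinals. The sequence stabilizes at a tree $U$.

*Case 1:* $U$ is empty. Every branch $p$ of $U_0$ is, for some $\xi$, a branch of $U_\xi$ but not of $U_{\xi+1}$. It therefore passes through a node $s$ small in $U_\xi$, and $L_p\in\mathcal P(U_\xi,s)$. Each node is removed only once, so countably many pieces arise. Hence $\mathrm{rank}^c(\mathcal C)\le b$.

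*Case 2:* $U$ is nonempty. For $s\in U$ let $\mathcal P_s=\mathcal P(U,s)$, which has depth greater than $b$. If $G$ is consistent in $\mathcal P_s$, some marked proper extension $s'\in U$ of $s$ satisfies $G\subseteq B_{s'}$. Let $\mathrm{next}(s,G)$ be the first one. Iterating next produces a branch, so this is a $(b,c)$-nest.

It remains to show that a nest excludes rank at most $b$. Given countably many pieces of depth at most $b$, we walk through the nest and treat each piece $\mathcal C[B,\mathcal K]$ in turn. If no node $s$ reachable from the current node has $B\subseteq B_s$, take any one step. Otherwise walk to such an $s$. By Proposition 1(a), or by counting when $c=*$, $\mathcal P_s$ is not included in the piece. So one of its members includes some $K\in\mathcal K$, and we step to $\mathrm{next}(s,K)$. The union of the sets $B_s$ along the walk is in $\mathcal C$ and in none of the pieces. □

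**Lemma 3** *If there is an $A$-recursive $(b,c)$-nest in $\mathcal C$, then $\mathcal C\notin\mathbf{TxtBfex}^{0,c}_b(A)$. If $c=*$, then also $\mathcal C\notin\mathbf{TxtResBfex}^{0,0}_b(A)$.*

Proof of Lemma 3: We work relative to $A$. Let $\mathbf M$ be given, and suppose first that $c\in N$. By the $(b+1)$-ary recursion theorem, there are grammars $e_0,\dots,e_b$ that behave as follows, where $x=\max_ie_i$.

Each stage begins with a node $s$ and a sequence $\sigma$ of content $B_s$. At that point each $W_{e_i}$ has enumerated exactly $B_s$. The first node is arbitrary.

*Stage $t$*

Let $J$ consist of the last $b$ distinct grammars output by $\mathbf M(x,\cdot)$ along $\sigma$, or all of them if there are fewer. None is *cancelled* yet. Let $(D,\mathcal H)=(\emptyset,\emptyset)$, and go to Round 0.

*Round $i$.* Let $(X,H,F)$ be the next move of the strategy for $\mathcal P_s$. Extend $\sigma$ to a recursive text $T$ for $X$. Enumerate $X-F$ into $W_{e_i}$ until one of the following is found.

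- Condition A: a sequence $\tau$ with $\sigma\subsetneq\tau\subset T$ and $\mathbf M(x,\tau)\notin J$.
- Condition B: an uncancelled $j\in J$ with $H\subseteq W_j$.

Let $E$ be the part of $X-F$ enumerated in this round.

- If Condition B is found first, cancel $j$, pass to the state $(D\cup E,\mathcal H\cup\{H\})$, and go to Round $i+1$.
- If Condition A is found first, let $G=D\cup E\cup\mathrm{content}(\tau)$ and $s'=\mathrm{next}(s,G)$. Enumerate $B_{s'}$ into all of $W_{e_0},\dots,W_{e_b}$. Go to Stage $t+1$ with $s'$ and an extension of $\tau$ of content $B_{s'}$.

*End of Stage $t$*

At most $b$ grammars can be cancelled, so no round after Round $b$ is reached. The set $G$ is consistent in $\mathcal P_s$ because $G\subseteq D\cup X$. It contains everything enumerated in the rounds of this stage, so the next stage begins as required. There are two cases.

*Case 1:* Round $i$ of some stage never halts. Then $W_{e_i}=B_s\cup(X-F)=^cX$, so $x$ is a valid bound for the r.e. language $X\in\mathcal C$. Beyond $\sigma$, all outputs on $T$ lie in $J$. Each cancelled grammar generates a superset of a member of $\mathcal H$, and $X$ avoids $\mathcal H$. Each uncancelled grammar omits an element of $H\subseteq X$. So no member of $J$ is a grammar for $X$.

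*Case 2:* All stages halt. The sequences $\sigma$ form a text for a language $L\in\mathcal C$, and $W_{e_b}=L$. Suppose $\mathbf M(x,\cdot)$ converged on this text to a set $J^*$ of at most $b$ grammars. At all late stages we would have $J^*\subseteq J$, and all further outputs would lie in $J^*$. This contradicts Condition A.

In both cases $\mathbf M$ fails.

Now let $c=*$. In Round $i$ use $(X_i,H_i,\emptyset)$ from the ladder, and under Condition A let $G=E\cup\mathrm{content}(\tau)$. The grammars $e_0,\dots,e_{b-1}$ may now begin a stage with finitely many elements outside $B_s$. The grammar $e_b$ does not, since Round $b$ can end only by Condition A. In Case 1 we have $W_{e_i}=^*X$, and in Case 2 we still have $W_{e_b}=L$. So $\mathbf M$ fails as before.

For the restricted criterion we alter the construction for $c=*$ in three ways.

- The set $J$ is formed from the outputs of $\mathbf M(e_b,\cdot)$.
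- Condition A of Round $i$ refers to $\mathbf M(e_i,\tau)$.
- When a stage ends in Round $i$, the grammars $e_0,\dots,e_{i-1}$ are replaced by fresh ones, which then enumerate $B_{s'}$.

The operator recursion theorem [Cas74] supplies the infinitely many grammars required. All current grammars again begin each stage with exactly $B_s$. In Case 1, $W_{e_i}=X$ and $\mathbf M$ fails with the bound $e_i$.

In Case 2, let $i$ be the greatest round in which infinitely many stages end. Then $e_i$ is replaced only finitely often, and $e_b$ is never replaced. So the final $e_i$ and $e_b$ are both grammars for $L$. If $\mathbf M$ succeeded, it would converge to the same set $J^*$ with both bounds, and $J^*\subseteq J$ at all late stages. But $\mathbf M(e_i,\cdot)$ outputs a grammar outside $J$ at infinitely many stages, a contradiction. □

Proof of Theorem 3: For (a), Proposition 2 gives a cover, which is $A$-r.e. on a cone. Apply Theorem 1. Part (b) follows from Lemmas 2 and 3. □

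Proof of Theorem 4: For (a), let $A$ compute a list of the languages $L_i\in\mathcal C$ with tell-tales $B_i$. As in [Ang80], output a fixed grammar for the least $i\le|\sigma|$ with $B_i\subseteq\mathrm{content}(\sigma)\subseteq L_i$. On a text for $L$, this $i$ converges to the least index of $L$ in the list.

For (b), a class of finite $\mathrm{rank}^*$ is countable, and its members have tell-tales by Proposition 1(c). Hence $\mathrm{rank}^*(\mathcal C)=\infty$, and Lemmas 2 and 3 apply. □

Proof of Theorem 5: Use the regular presentation of Section 2.3, and fix $b$ and $c$. We show that the pruning in Lemma 2 is finite and effective.

*Smallness is first-order.* Let variables range over branches of $U_0$ and over padded words $v\#^\omega$. We use the atomic relations
$$v\in L_p,\qquad |v|\le|v'|,\qquad v=v',\qquad v\in B_s,\qquad p\text{ is a branch of }U\text{ through }s.$$
A set is consistent in $\mathcal P(U,s)$ iff, for every length, its words up to that length lie in $L_p$ for some branch $p$ of $U$ through $s$. A member of $\mathcal C$ is in $\mathcal P(U,s)$ iff it includes $B_s$ and is consistent in this sense.

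By Proposition 1(a), we may take each $H$ to consist of the words of $X$ up to some length, and each $E$ of the words of $X-F$ up to some length. We may name $F$ by $c$ words, since enlarging $F$ only restricts the replies. Hence "$b+1$ moves can be guaranteed" is a first-order sentence. So is "there are $b+1$ distinct members", which covers $c=*$.

*The pruning is finite.* Cut the value of each variable at position $|s|$ into a head and a tail. Let $R=\{\beta\mid s\beta\text{ is a branch of }U\}$. Call a condition *split* iff it is a finite disjunction of conditions $\Phi\wedge\Psi$, where $\Phi$ is a regular relation on $s$ and the heads that does not depend on $U$, and $\Psi$ concerns only the tails and $R$.

The first three atomic relations and the ranges of the variables are fixed $\omega$-regular relations. They are split according to the state of a deterministic automaton after $|s|$ steps. The relation $v\in B_s$ is split because all words in $B_s$ are shorter than $s$. The last relation says that the head of $p$ is $s$ and its tail is in $R$. Split conditions are closed under Boolean operations. They are also closed under existential quantification, which acts on head and tail separately.

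Thus smallness is split. It depends only on $R$ and on the membership of $s$ in finitely many regular languages, which are independent of $U$. Fix a deterministic finite automaton whose state after reading $s$ determines these memberships, whether $s\in U_0$, and whether $s$ is marked.

We claim that each $U_n$, $n\in N$, consists of the strings with no prefix leading into a certain set of states, and that these sets increase with $n$. The first assertion is clear for $U_0$. If it holds for $U_n$, then for $s\in U_n$ the set $R$ depends only on the state of $s$, and so does smallness. Adding the states of the small nodes gives the set for $U_{n+1}$. Since there are finitely many states, the pruning stops after finitely many steps.

*The pruning is effective.* If $U$ is regular and $s$ is treated as a further variable, all the atomic relations are $\omega$-regular. So we can compute an automaton for $U_{n+1}$ from one for $U_n$, detect stabilization, and test the final tree for emptiness. By the proof of Lemma 2, this decides whether $\mathrm{rank}^c(\mathcal C)\le b$. In the same way, consistency of a finite set and the statements $\rho(D,\mathcal H)\ge r$ are decidable in $\mathcal P(U_n,s)$, uniformly.

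Suppose the final tree is nonempty. The required moves or ladders can then be found with ultimately periodic branches, and next can be found by search. So the nest is recursive, and Lemma 3 applies to every $A$.

Suppose it is empty. For $c\in N$, the proof of Proposition 2 turns the pieces of the small nodes into a recursive $(b,c)$-cover. Taking $b=\mathrm{rank}^c(\mathcal C)$, we may apply Theorem 1 for every $A$. Under the hypothesis of Theorem 4(a), take $c=*$ and $b=1$. Each nonempty piece of a small node $s$ is then a single language with tell-tale $B_s$, and we can compute an ultimately periodic branch for it. So the list in the proof of Theorem 4(a) is recursive. □

### 4.3 Examples

**Example 1** For a probability measure $m$ on $\{0,1\}^\omega$, let $L_m$ consist of the pairs $(v,q)$ such that $q$ is a rational below the measure $m(v)$ of the cylinder of $v$. These languages form a preemptive class. Given $(v,q)\in L_m$, take $D=\{(v,q')\}$ with $q<q'<m(v)$. If $(v,q)\notin L_{m'}$, then $L_{m'}$ contains lower bounds for the other words of length $|v|$ whose sum exceeds $1-q'$. No measure satisfies these bounds together with $D$.

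**Example 2** Regard each word in
$$(0^+1^+2)^\omega\ \cup\ (0^+1^+2)^*\,0^\omega\ \cup\ (0^+1^+2)^*\,\square\,0^*1^\omega$$
as the graph of a partial function that is undefined at $\square$. The class is automatic, and any two members have conflicting values somewhere. Nevertheless its r.e. members are not **TxtBex**-identifiable.

To see this, take as nodes the words $u\in(0^+1^+2)^*$. Let $B_u$ be the graph of $u$, and let $\mathcal P_u$ contain the members whose words begin with $u$. Every finite subset of such a member lies in the graph of a node properly extending $u$, which defines next. The first move is the graph of $u0^\omega$, with $H=\{(|u|,0)\}$. Any reply lies in the graph of some $u0^{k+1}$, and the graph of $u\square0^k1^\omega$ then gives a second move. This is a recursive $(1,0)$-nest.

**Example 3** Every finite rank $w$ occurs among automatic classes. Take the graph of a binary sequence $f$ with $f(0)=1$. Add $w$ tags at each position where $f$ is 1, except that the last such position, if there is one, receives just one of its $w$ tags. Consider all languages so obtained.

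To a first move $(X,H,\emptyset)$, reply with an initial part of the graph of $f$ that covers the positions in $H$, and also a later 1 if there is one. Any subsequent language must omit a tag in $H$, and so must have the same $f$. There are at most $w$ languages with this $f$. Hence the whole class has $0$-depth at most $w$.

For the lower bound, let $w\ge2$. Take as nodes the words $u$ that begin and end with 1. Let $\mathcal P_u$ contain the members with $f\supset u$, and let $B_u$ be their intersection. Define next by extending $u$ beyond the positions in $G$. The $w$ members with $f=u0^\omega$ have a consistent union, so this is a $(w-1,0)$-nest.

## 5 Conclusion

In the three settings considered, a class can be learned with a bound on grammar size exactly when it can be learned in two steps. The learner first identifies a piece, for which the bound is not needed. It then amalgamates the candidate grammars that the data do not preempt. Rank measures how far the second step is from being possible, and it controls vacillation.

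Three problems remain open. We do not know the optimal upper bound in Result 2. We have treated errors in the grammar to which the bound refers, but not errors in the final grammar. Finally, the oracle in Theorem 3 is necessary in general and unnecessary for automatic classes, and we do not know how far beyond automatic classes it can be removed.
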